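# Accelerated Spectral Descent for Log-Partition Functions and Restricted Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral descent was designed for log-partition functions, which are smooth in the spectral norm. Its error decays as $1/T$, and in high dimension smoothness in this norm permits essentially nothing faster. We show that log-partition functions escape this barrier. For every base measure, a method that uses only gradients attains Nesterov's $1/T^2$ rate after a burn-in, with the spectral smoothness constant, the spectral diameter, and only polylogarithmic dependence on the dimension. The result extends to all smooth quasi-self-concordant functions, and we determine the high-dimensional first-order complexity of this class up to logarithms. For the non-convex Restricted Boltzmann Machine likelihood, the same tools reduce the cost of finding an $\varepsilon$-stationary point in the trace norm from $\varepsilon^{-2}$ to $\varepsilon^{-7/4}$ gradients.

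## 1 Introduction

Descent in the spectral norm has become a standard way to train matrix-valued models [Jordan et al., 2024]. Carlson et al. [2015] introduced it for Restricted Boltzmann Machines (RBMs), where every gradient requires a Monte Carlo computation. They proved that the log-sum-exp function is smooth in $\ell_\infty$ whatever its weights, deduced that the RBM objective is smooth in the spectral norm, and minimized the resulting upper bound. Their aim was to get more progress out of each gradient.

How much progress is possible? Suppose a convex function is $L$-smooth and its domain has diameter $R$. In the Euclidean norm, momentum reduces the number of gradients from $LR^2/\varepsilon$ to $\sqrt{LR^2/\varepsilon}$ [Nesterov, 1983]. In the spectral norm, about $LR^2/\varepsilon$ gradients are necessary in high dimension [Guzmán and Nemirovski, 2015]. Existing accelerated gradient methods for matrices therefore use other constants, which can be larger by a factor of the dimension. *This paper shows that for log-partition functions the spectral geometry and full acceleration can be had together.*

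The extra property we use is that the third derivative of a log-partition function is at most a constant $\kappa$ times its second derivative. For convex functions with this property, we prove that the number of exact gradients needed in high dimension is

$$
\widetilde\Theta\left(\min\left\{\frac{LR^2}{\varepsilon},\ \kappa R+\sqrt{\frac{LR^2}{\varepsilon}}\right\}\right).\tag{1}
$$

For log-partition functions one can take $\kappa=2\sqrt L$. The upper bound is then the Euclidean accelerated rate at every accuracy below one nat.

The algorithm, *accelerated spectral descent* (ASD), has two parts. The first learns a row metric and a column metric from gradient differences. The second pulls the iterate slightly back toward its earlier positions, at every dyadic time scale. If the Hessian has changed substantially over a time interval, convexity makes the pull-back profitable. That profit pays for learning the new geometry.

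## 2 Preliminaries and Model Definitions

### 2.1 Notation

Parameters are matrices in $\mathbb R^{M\times J}$, and $n=M+J$. The spectral, trace and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $|\cdot|$. For a linear map $S$ on matrices, $\|S\|_{2\to *}=\max_{|w|\le1}\|Sw\|_*$. The domain $\mathcal K$ is compact and convex, with spectral diameter at most $R$.

We write $H(X)=\nabla^2F(X)$ and

$$D(Y,X)=F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle .$$

The letters $c,C$ denote positive absolute constants. The notation $\widetilde O$ hides factors polynomial in the logarithms of $n$ and the problem parameters.

### 2.2 Log-partition functions

Let $\mathcal F(L,\kappa)$ be the class of $C^3$ functions satisfying, for all $X,U,V$,

$$
0\le H(X)[V,V]\le L\|V\|^2,\qquad
|\nabla^3F(X)[U,V,V]|\le\kappa\|U\|\,H(X)[V,V].\tag{2}
$$

The second condition is quasi-self-concordance [Bach, 2010], measured here in the spectral norm.

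For any weights $\omega_i>0$ and features with $\|\Phi_i\|_*\le\gamma$, consider

$$f(W)=\log\sum_i\omega_i\exp\langle\Phi_i,W\rangle.\tag{3}$$

Its second and third derivatives are central moments of the features under the model, and $|\langle\Phi-\mathbb E\Phi,U\rangle|\le2\gamma\|U\|$. Hence $f\in\mathcal F(\gamma^2,2\gamma)$, independently of $\omega$.

Projection onto the diagonal, or onto diagonal blocks, contracts the spectral norm. Our upper bounds therefore also cover $\ell_\infty$ and the maximum of several spectral norms.

### 2.3 Restricted Boltzmann Machines

An RBM has $p_W(v,h)\propto\exp(v^TWh)$ for binary $v\in\{0,1\}^M$ and $h\in\{0,1\}^J$. We represent biases by clamping one unit in each layer to one. The negative log-likelihood of data $v_1,\dots,v_N$ is $f-g$, where

$$
f(W)=\log\sum_{v,h}e^{v^TWh},\qquad g(W)=\frac1N\sum_{i=1}^N\log\sum_he^{v_i^TWh}.
$$

Both $f$ and the summands of $g$ have the form (3), with $\gamma=\sqrt{MJ}$.

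## 3 Accelerated Learning in the Spectral Norm

### 3.1 Bounds on the log-partition function

We first show that the Bregman divergence controls the change in a square root of the Hessian. The loss over long distances is only logarithmic.

**Theorem 1.** *Let $F\in\mathcal F(L,\kappa)$ and $m=\kappa\|X-Y\|$.*

*(a) For every $V$,*
$$\langle\nabla F(X)-\nabla F(Y),V\rangle^2\le(2+m)e^mD(Y,X)\,H(Y)[V,V].$$

*(b) Suppose the Hessian is positive definite and $SS^T=H(Y)$. Then $\|S\|_{2\to*}\le\sqrt L$, and there is $S'$ with $S'S'^T=H(X)$ and*
$$\|S'-S\|_{2\to*}^2\le\tfrac12\kappa^2\log(3+m)\,D(Y,X).$$

*Proof.* Given in Supplement A. □

### 3.2 Learning the metric

We use the following online learner. Fix $\delta>0$ and $\hat Z_0\in\mathcal K$. Set $A_0=\delta I_M$ and $B_0=\delta I_J$, and write $\|V\|_t^2=\langle V,A_tV+VB_t\rangle$.

In round $t$, the learner receives a prediction $P_t$, plays $Z_t$, receives $G_t$, and computes $\hat Z_t$, where

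$$
Z_t=\arg\min_{Z\in\mathcal K}\ \langle P_t,Z\rangle+\frac{\|Z-\hat Z_{t-1}\|_{t-1}^2}{2R},\qquad
\hat Z_t=\arg\min_{Z\in\mathcal K}\ \langle G_t,Z\rangle+\frac{\|Z-\hat Z_{t-1}\|_{t-1}^2}{2R}.
$$

It then splits the prediction error $\xi_t=G_t-P_t$ as $a_t+b_t$ and sets

$$A_t=(A_{t-1}^2+a_ta_t^T)^{1/2},\qquad B_t=(B_{t-1}^2+b_t^Tb_t)^{1/2}.$$

The split is chosen to minimize $\operatorname{tr}A_t+\operatorname{tr}B_t$, which is a convex problem. Put $U_t=A_t^{-1}a_t$.

**Theorem 2.** *For any inputs, $\|U_t\|\le1$, and for every $W\in\mathcal K$,*

$$\sum_{t=1}^T\langle G_t,Z_t-W\rangle\le Rn\delta+2R\sum_{t=1}^T\langle\xi_t,U_t\rangle.\tag{4}$$

*If $\sum_t\|\xi_t\|_*\le\Omega$ and $s_1,\dots,s_T$ are independent uniform signs, then*

$$\mathbb E_s\Big\|\sum_ts_tU_t\Big\|^2\le\Lambda^2,\qquad \Lambda=C\sqrt{\log n}\,\log(n+\Omega/\delta)\ge1.\tag{5}$$

*Proof.* Given in Supplement B. □

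### 3.3 Accelerated Spectral Descent

A gradient call returns $\nabla F+\zeta$. We assume that, conditionally on the past,

$$\mathbb E\zeta=0,\qquad \min(M,J)\,\mathbb E|\zeta|^2\le\sigma^2,\qquad\|\zeta\|_*\le\Xi .$$

The bound $\Xi$ enters only through logarithms. Exact gradients have $\sigma=\Xi=0$.

**Algorithm 1: One epoch of ASD**

1. Take as input a point $Y^0\in\mathcal K$ and a depth $k\ge1$.
2. Set $T=2^k$, $\tau=6/T$ and $\beta=1/(k+1)$. Start the learner with $\delta=LR/(nT)$.
3. Define $\mathrm{Run}(0,Y)$ to perform the learner's next round $t$:
   - Set $Y_t=Y$, let $P_t$ be a gradient call at $Y_t$, and obtain $Z_t$.
   - Set $X_t=(Y_t+\tau Z_t)/(1+\tau)$, and let $G_t$ be a gradient call at $X_t$.
   - Update the learner and return $X_t$.
4. For $j\ge1$, define
$$\mathrm{Run}(j,Y)=(1-\beta)\,\mathrm{Run}\big(j-1,\mathrm{Run}(j-1,Y)\big)+\beta Y.$$
5. Execute $\mathrm{Run}(k,Y^0)$ and output $\bar X=T^{-1}\sum_tX_t$.

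Each epoch starts from the previous output. No function values are used, so the partition function is never evaluated.

**Theorem 3 (main result).** *Let $F\in\mathcal F(L,\kappa)$, and suppose the initial gap is at most $\Delta_0$. For a suitable depth $k$, after $\lceil\log_2(2\Delta_0/\varepsilon)\rceil$ epochs ASD returns $\bar X$ with $\mathbb EF(\bar X)-\min_{\mathcal K}F\le\varepsilon$. The number of gradient calls is*

$$\widetilde O\left(1+\kappa R+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{\sigma^2R^2}{\varepsilon^2}\right).$$

*Proof.* Given in Supplement C. □

Neither the accelerated term nor the burn-in can be improved for this class, apart from logarithms.

**Theorem 4.** *Let $\mathcal K=\{\|W\|\le R/2\}$ and $\min(M,J)\ge CN$. Consider a deterministic algorithm making fewer than $N$ exact value-and-gradient queries. Its error is at least $cLR^2/N^2$ on some $F\in\mathcal F(L,\kappa)$. If $N\log(2N)\le c\kappa R$, its error is at least $cLR^2/(N\log 2N)$ on some such $F$.*

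*Proof.* Given in Supplement D. □

The Frank–Wolfe method needs $O(LR^2/\varepsilon)$ exact gradients [Jaggi, 2013], and its first step ensures $\Delta_0\le LR^2/2$. Together with Theorems 3 and 4, this proves (1) for deterministic algorithms and $\varepsilon\le cLR^2$.

### 3.4 The non-convex objective

With exact gradients, spectral descent finds a point with $\|\nabla F\|_*\le\varepsilon$ in $O(L\Delta/\varepsilon^2)$ steps, where $\Delta$ is the initial gap. The learner of Section 3.2 improves the exponent.

**Theorem 5.** *Let $F$ be $C^3$ and bounded below, with initial gap $\Delta$. Suppose that everywhere*

$$|\nabla^2F[U,V]|\le L\|U\|\|V\|,\qquad|\nabla^3F[U,V,V']|\le\rho\|U\|\|V\|\|V'\|.$$

*For $\varepsilon\le L^2/\rho$, a deterministic algorithm finds $X$ with $\|\nabla F(X)\|_*\le\varepsilon$ using*

$$\widetilde O\big(\Delta L^{1/2}\rho^{1/4}\varepsilon^{-7/4}+L^{1/2}(\rho\varepsilon)^{-1/4}\big)$$

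*exact gradients.*

*Proof.* Given in Supplement E. □

### 3.5 Discussion of potential issues

**Cost per iteration.** The theorems count gradient calls. Each round also solves three explicit convex problems in $MJ$ variables. They do not involve $F$, but they cost more than one singular value decomposition.

**Gradient estimates.** Theorem 3 allows unbiased minibatches of any size. It does not cover the bias of short Contrastive Divergence chains. Theorem 5 assumes exact gradients.

**Scope of optimality.** Theorem 4 concerns the whole class in high dimension. It does not exclude faster methods in low dimension or for a particular model.

## 4 Related Work

Kovalev [2025, 2026] and Xie et al. [2025] accelerate matrix versions of AdaGrad [Duchi et al., 2011]. Their guarantees are in terms of a single structured metric that dominates the Hessian throughout the domain, with the trace of this metric in place of $L$. That can lose a factor of the dimension. For example, $\log\sum_{i\le d}e^{W_{ii}}$ has $L\le1$, but each coordinate has curvature $1/4$ somewhere in the ball of radius $\log d$. Any fixed dominating pair $(A,B)$ thus has total trace at least $d/4$.

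Sherman [2017] overcame the $\ell_\infty$ barrier for box-simplex games using area convexity; see also Sidford and Tian [2018] and Jambulapati and Tian [2023]. These methods use the entries of the constraint matrix. Lezane et al. [2026] also accelerate by using an explicit saddle-point structure. Hessian stability underlies box-constrained Newton methods [Cohen et al., 2017] and ball acceleration [Carmon et al., 2020], which solve second-order subproblems. To our knowledge, Theorem 3 is the first accelerated bound for (3) in the spectral norm that uses only gradients and has no polynomial dimension factor.

Several ingredients are borrowed.

- Optimistic mirror descent is taken from Rakhlin and Sridharan [2013]. Its use for acceleration follows Wang and Abernethy [2018], Cutkosky [2019] and Kavis et al. [2019].
- Regret bounds in terms of random signs were studied by Foster et al. [2017].
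- The row-plus-column split is motivated by Lust-Piquard and Pisier [1991]. An estimate related to (6) below appears in Xie et al. [2025].
- The pull-back is a Lookahead step [Zhang et al., 2019], nested as in Pushkin and Barba [2021]. We analyze it by dyadic chaining in the manner of Rademacher and Menshov.
- The lower bound adapts the construction of Guzmán and Nemirovski [2015].
- The Euclidean $\varepsilon^{-7/4}$ rate from gradients alone is due to Carmon et al. [2017]. We use their idea of testing for negative curvature, together with the averaging of Li and Lin [2022].

## 5 Applications

**Boltzmann machines.** Linearizing $g$ gives the convex majorant $f(W)-\langle\nabla g(W^0),W\rangle$, up to a constant. Carlson et al. [2015] replace it by a further quadratic bound. ASD minimizes the majorant itself. For a fully visible Boltzmann machine, the features are $vv^T$ and the corresponding convex function is the entire negative log-likelihood. For $\varepsilon\le1$, the guarantees with exact gradients are as follows.

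| Method | Gradient calls, up to logarithms |
|---|---|
| Spectral steps (Frank–Wolfe) | $R^2MJ/\varepsilon$ |
| Euclidean acceleration | $R\sqrt{MJ\min(M,J)/\varepsilon}$ |
| ASD | $R\sqrt{MJ/\varepsilon}$ |

**The full RBM likelihood.** Theorem 5 applies to $f-g$ with $L=2\gamma^2$ and $\rho=4\gamma^3$. For $\alpha\le1$, it reaches $\|\nabla F\|_*\le\alpha\sqrt{MJ}$ in $\widetilde O((1+\Delta)\alpha^{-7/4})$ gradients. The bound for spectral descent is $O(\Delta\alpha^{-2})$.

**Spectral max-margin problems.** To minimize $\max_{i\le m}(\langle\Phi_i,W\rangle+c_i)$ over $\mathcal K$, apply Theorem 3 to the softmax at temperature $\varepsilon/(2\log m)$. This takes $\widetilde O(\gamma R/\varepsilon)$ gradients. It extends Sherman's iteration bound from boxes to spectral balls, using only softmax gradients.

## 6 Discussion

The smoothness bound behind spectral descent discards one useful fact: the Hessian of a log-partition function cannot move without generating Bregman divergence. Keeping that fact restores acceleration in the spectral norm. It remains open whether the same rate is possible with a constant number of matrix factorizations per step, and whether it holds with Markov chain gradient estimates.

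# Supplemental Material

## A Proof of Theorem 1

For $u\in[0,1]$, let $\psi(u)=F(Y+u(X-Y))$ and $H_u=H(Y+u(X-Y))$. Then $D(Y,X)=\int_0^1u\psi''$, and (2) gives $|\psi'''|\le m\psi''$. Integration by parts yields

$$\int_0^1(1-2u)\psi''=-\int_0^1u(1-u)\psi'''\le m\int_0^1u\psi''.$$

Therefore $\int_0^1\psi''\le(2+m)D(Y,X)$.

**(a)** By (2) and Grönwall's inequality, $H_u\preceq e^mH_0$. Cauchy–Schwarz gives

$$\Big(\int_0^1H_u[X-Y,V]\,du\Big)^2\le\int_0^1\psi''\cdot\int_0^1H_u[V,V]\,du,$$

which proves the claim.

**(b)** First, $\|S\|_{2\to*}^2=\max_{\|U\|\le1}|S^TU|^2=\max_{\|U\|\le 1}H_0[U,U]\le L$.

Solve $\dot S_u=\frac12\dot H_uH_u^{-1}S_u$ with $S_0=S$. Both $S_uS_u^T$ and $H_u$ solve the linear equation

$$\dot Q=\tfrac12\big(\dot H_uH_u^{-1}Q+QH_u^{-1}\dot H_u\big)$$

with the same initial value. Thus $S_uS_u^T=H_u$, and hence $S_u^TH_u^{-1}S_u=I$.

Fix $\|U\|\le1$ and $|w|\le1$. By (2), the symmetric bilinear form $\nabla^3F[U,\cdot,\cdot]$ has norm at most $\kappa$ in the inner product $H_u$. Since the third derivative is symmetric,

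$$\langle U,\dot S_uw\rangle=\tfrac12\nabla^3F[U,\,X-Y,\,H_u^{-1}S_uw]\le\tfrac\kappa2\sqrt{\psi''(u)}.$$

So $S'=S_1$ satisfies $\|S'-S\|_{2\to*}\le\frac\kappa2\int_0^1\sqrt{\psi''}$. With $a=1/(2+m)$,

$$\Big(\int_0^1\sqrt{\psi''}\Big)^2\le\int_0^1\frac{du}{u+a}\cdot\int_0^1(u+a)\psi''\le2\log(3+m)\,D(Y,X).\qquad\square$$

## B Proof of Theorem 2

**The split.** Let $\Gamma_t=\operatorname{tr}A_t+\operatorname{tr}B_t$. The function

$$a\mapsto\operatorname{tr}(A_{t-1}^2+aa^T)^{1/2}=\big\|[A_{t-1}\ \ a]\big\|_*$$

is convex, differentiable and coercive. Its gradient at $a_t$ is $A_t^{-1}a_t$. The same statements hold for the function of $b$. A minimizing split therefore exists, and its optimality condition is

$$U_t=A_t^{-1}a_t=b_tB_t^{-1},\qquad\text{so that}\qquad\xi_t=A_tU_t+U_tB_t.$$

Since $a_ta_t^T\preceq A_t^2$, we have $\|U_t\|\le1$. Convexity, applied between $(a_t,b_t)$ and $(0,0)$, gives

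$$\Gamma_t-\Gamma_{t-1}\le\langle\xi_t,U_t\rangle=\|U_t\|_t^2.$$

In particular, $\Gamma_T\le\Gamma:=n\delta+\Omega$. The matrices $A_t$ and $B_t$ increase in the semidefinite order, because the square root is operator monotone.

**Proof of (4).** Write

$$\langle G_t,Z_t-W\rangle=\langle\xi_t,Z_t-\hat Z_t\rangle+\langle P_t,Z_t-\hat Z_t\rangle+\langle G_t,\hat Z_t-W\rangle.$$

The optimality conditions for $Z_t$ and $\hat Z_t$ bound the sum of the last two terms by

$$\frac1{2R}\Big(\|W-\hat Z_{t-1}\|_{t-1}^2-\|W-\hat Z_t\|_{t-1}^2-\|Z_t-\hat Z_t\|_{t-1}^2\Big).$$

If $\|V\|\le R$, then $\|V\|_t^2-\|V\|_{t-1}^2\le R^2(\Gamma_t-\Gamma_{t-1})$. Changing the index from $t-1$ to $t$ in both negative terms thus costs at most $R\langle\xi_t,U_t\rangle$. Moreover, for every $V$,

$$\langle\xi_t,V\rangle-\frac{\|V\|_t^2}{2R}\le\frac R2\|U_t\|_t^2=\frac R2\langle\xi_t,U_t\rangle.$$

Apply this with $V=Z_t-\hat Z_t$ and sum over $t$. The remaining terms telescope to at most $\|W-\hat Z_0\|_0^2/(2R)\le Rn\delta/2$. This proves (4).

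**Proof of (5).** For positive definite $X$ and $Y$,

$$X^{-1}-Y^{-1}-Y^{-1}(Y-X)Y^{-1}=(X^{-1}-Y^{-1})X(X^{-1}-Y^{-1})\succeq0.$$

Take $X=A_{t-1}^2+x^2I$ and $Y=A_t^2+x^2I$, and sum over $t$. For any unit vector $e$,

$$\sum_t\big|a_t^T(A_t^2+x^2I)^{-1}e\big|^2\le\frac1{\delta^2+x^2}-\frac1{\Gamma^2+x^2}\le\min\Big\{\frac1{\delta^2},\frac1{x^2},\frac{\Gamma^2}{x^4}\Big\}.$$

Now $A_t^{-1}=\frac2\pi\int_0^\infty(A_t^2+x^2I)^{-1}dx$. Minkowski's inequality gives

$$\Big\|\sum_tU_tU_t^T\Big\|^{1/2}\le\frac2\pi\Big(2+\log\frac\Gamma\delta\Big)=:\nu.\tag{6}$$

Using $U_t=b_tB_t^{-1}$, the same bound holds for $\sum_tU_t^TU_t$.

Under these two bounds, the matrix Rademacher inequality [Tropp, 2012] states that

$$\Pr\Big(\Big\|\sum_ts_tU_t\Big\|\ge x\Big)\le ne^{-x^2/(2\nu^2)}.$$

Integrating this tail proves (5). □

## C Proof of Theorem 3

Fix an epoch and condition on its starting point. Let $W^\star$ minimize $F$ over $\mathcal K$, and put

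$$F^\star=F(W^\star),\qquad\Delta=F(Y^0)-F^\star,\qquad\lambda=\log(3+\kappa R).$$

All iterates lie in $\mathcal K$, and $X_t-Y_t=\tau(Z_t-X_t)$ has norm at most $\tau R$. We may therefore take $\Omega=6LR+2T\Xi$ in Theorem 2, which makes $\Lambda$ deterministic. Assume that

$$12\,\tau R\Lambda\kappa k\sqrt\lambda\le1.\tag{7}$$

In particular, $\kappa\|X_t-Y_t\|\le1$.

The calls to $\mathrm{Run}$ form a binary tree. Summing over the calls at level $j$, define

$$\Pi_j=\sum\big(F(\text{input})-F(\text{output})\big),\qquad\mathcal D_j=\sum D(\text{input},\text{output}),$$

and let $\mathcal E=\mathcal D_0+\beta\sum_{j=1}^k\mathcal D_j$.

**Step 1: the gain from pulling back.** A call at level $j\ge1$ with input $Y$ returns $X=(1-\beta)W+\beta Y$, where $W$ is the output of its second child. We have

$$(1-\beta)F(W)+\beta F(Y)-F(X)=(1-\beta)D(W,X)+\beta D(Y,X)\ge\beta D(Y,X).$$

Hence $\Pi_j\ge(1-\beta)\Pi_{j-1}+\beta\mathcal D_j$. Multiply by $(1-\beta)^{-j}$ and sum over $j$. Since $\Pi_k\le\Delta$ and $(1-\beta)^{-k}\le3$,

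$$\Pi_0+\beta\sum_{j=1}^k\mathcal D_j\le3\Delta.$$

At level zero,

$$F(Y_t)-F(X_t)=D(Y_t,X_t)-\tau\langle\nabla F(X_t),Z_t-X_t\rangle.\tag{8}$$

Convexity gives $\langle\nabla F(X_t),X_t-W^\star\rangle\ge F(X_t)-F^\star$. Summing (8) and using $\tau T=6$ and Jensen's inequality, we obtain

$$6\big(F(\bar X)-F^\star\big)+\mathcal E\le3\Delta+\tau\sum_t\langle\nabla F(X_t),Z_t-W^\star\rangle.\tag{9}$$

**Step 2: chaining the Hessians.** For a fixed sequence of matrices $d=(d_t)$, define the norm

$$\mathcal R(d)=\Big(\mathbb E_s\Big\|\sum_ts_td_t\Big\|_*^2\Big)^{1/2}.$$

For $d_t=\nabla F(X_t)-\nabla F(Y_t)$, we claim that on every trajectory

$$\mathcal R(d)\le3\sqrt{L\mathcal E}+3\kappa k\sqrt\lambda\,\mathcal E.\tag{10}$$

We may assume the Hessian is positive definite. Otherwise keep the points fixed, apply the argument to $F+\eta|\cdot|^2/2\in\mathcal F(L+\eta n,\kappa)$, and let $\eta\to0$.

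Assign to each call a factor $S$ of the Hessian at its input, as follows. The root receives any factor $S_\varnothing$. A first child inherits its parent's factor. The input of a second child $q$ is the output of its sibling $q'$. Theorem 1(b) therefore provides a factor $S_q$ with

$$\|S_q-S_{q'}\|_{2\to*}^2\le\tfrac12\kappa^2\lambda\,D(\text{input of }q',\text{ output of }q').$$

Summing over second children gives

$$\sum_q\|S_q-S_{q'}\|_{2\to*}^2\le\tfrac12\kappa^2\lambda(k+1)\,\mathcal E.$$

Let $S_t$ be the factor at leaf $t$, and put $w_t=S_t^{-1}d_t$. Theorem 1(a) with $m\le1$ gives $|w_t|^2\le9D(Y_t,X_t)$, so $\sum_t|w_t|^2\le9\mathcal E$.

Write $t\in q$ when round $t$ occurs within call $q$. Telescoping along the path from the root to each leaf,

$$\sum_ts_td_t=S_\varnothing\sum_ts_tw_t+\sum_q(S_q-S_{q'})\sum_{t\in q}s_tw_t,$$

where $q$ ranges over second children. Orthogonality of the signs yields

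$$\mathcal R(d)\le\sqrt L\Big(\sum_t|w_t|^2\Big)^{1/2}+\sum_q\|S_q-S_{q'}\|_{2\to*}\Big(\sum_{t\in q}|w_t|^2\Big)^{1/2}.$$

Each round belongs to at most $k$ second children. Cauchy–Schwarz and $k(k+1)/2\le k^2$ now prove (10).

**Step 3: absorbing the regret.** Hold the trajectory fixed and draw the signs independently of it. By (5),

$$\sum_t\langle\xi_t,U_t\rangle=\mathbb E_s\Big\langle\sum_ts_t\xi_t,\sum_ts_tU_t\Big\rangle\le\Lambda\big(\mathcal R(d)+\mathcal R(\xi-d)\big).$$

Each $\xi_t-d_t$ is a difference of two noise terms. Since $\|\cdot\|_*\le\sqrt{\min(M,J)}\,|\cdot|$, we have $\mathbb E\mathcal R(\xi-d)\le2\sigma\sqrt T$. By (7), (10) and Young's inequality,

$$2\tau R\Lambda\,\mathcal R(d)\le6\tau R\Lambda\sqrt{L\mathcal E}+\tfrac12\mathcal E\le\mathcal E+18\tau^2\Lambda^2LR^2.$$

The point $Z_t$ is chosen before $G_t$ is drawn. In expectation, we may therefore replace $\nabla F(X_t)$ by $G_t$ in (9). Applying (4) cancels $\mathcal E$ and leaves

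$$\mathbb EF(\bar X)-F^\star\le\frac\Delta2+\frac{109\Lambda^2LR^2}{T^2}+\frac{4\Lambda\sigma R}{\sqrt T}.$$

Choose the least $T=2^k$, $k\ge1$, that satisfies (7) and makes the last two terms sum to at most $\varepsilon/4$. As $\Lambda$, $k$ and $\lambda$ are polylogarithmic, $T$ has the order stated in the theorem. After $i$ epochs the expected gap is at most $2^{-i}\Delta_0+\varepsilon/2$. Each epoch makes $2T$ gradient calls. □

## D Proof of Theorem 4

In dimension at least $CN$, every deterministic $N$-query method has error at least $cLR^2/N^2$ on some convex quadratic with Hessian at most $LI$ and a minimizer of Euclidean norm at most $R/2$ [Nemirovski and Yudin, 1983]. Applying such a quadratic to the first column of $W$ gives a member of $\mathcal F(L,0)$. This proves the first claim.

**A local softmax.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. For $\theta\ge2$ and $u\in\mathbb R^N$, set

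$$\phi(u)=\log\sum_ie^{u_i}\prod_j\chi(u_i-u_j+\theta),\qquad\ell(u)=\log\sum_ie^{u_i}.$$

Then $\max_iu_i\le\phi(u)\le\ell(u)$.

Coordinates with $u_j<\max_iu_i-\theta$ can be deleted without changing $\phi$ near $u$. Their own terms vanish, and their factors in all surviving terms equal one.

With $p=\nabla\ell$,

$$\phi-\ell=\log\Big(1-\sum_ip_i\Big(1-\prod_j\chi(u_i-u_j+\theta)\Big)\Big).$$

The $i$th summand is supported where $p_i\le e^{1-\theta}$. In the $\ell_\infty$ norm, derivatives of $p_i$ of order at most three are $O(p_i)$, and those of the product are $O(N^3)$.

Let $\mu=1/(13\theta^2N^3)$, and take $\theta=C\log(2N)$ with $C$ large. The second and third derivatives of $\phi-\ell$ then have norm $O(N^4e^{-\theta})\le\mu/2$.

**The instance.** Let $x$ consist of the first $N$ diagonal entries of $W$. Put $b=10\theta N/R$ and $a=L/(2b^2)$. For a permutation $\pi$ and signs $s_i$, define

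$$u_i=b\,s_ix_{\pi(i)}-2\theta i,\qquad F(W)=a\Big(\phi(u)+\frac{\mu b^2}2|x|^2\Big).$$

In the $u$ coordinates, the Hessian of $F/a$ in direction $v$ lies between

$$\nabla^2\ell[v,v]+\tfrac\mu2\|v\|_\infty^2\qquad\text{and}\qquad2\|v\|_\infty^2.$$

Its third derivative in directions $(z,v,v)$ has absolute value at most

$$\|z\|_\infty\big(2\nabla^2\ell[v,v]+\tfrac\mu2\|v\|_\infty^2\big).$$

Hence $F\in\mathcal F(L,2b)$. The hypothesis on $N$ ensures $2b\le\kappa$.

**The adversary.** Treat the algorithm's output as query $N$. At query $t$, let $\pi(t)$ be an unused coordinate of largest absolute value, and let $s_t$ be its sign. At this query, $u_j\le u_t-2\theta$ for every $j>t$, whatever the later choices are. The answer is therefore determined by the choices already made.

At the output, $u_N\ge-2\theta N$, so $F\ge-2a\theta N$. At the feasible diagonal matrix with $x_{\pi(i)}=-s_iR/2$, we have $F\le a(-5\theta N+1)$. The error is at least

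$$2a\theta N=\frac{LR^2}{100\,\theta N}.\qquad\square$$

## E Proof of Theorem 5

Set $r=\sqrt{\varepsilon/(100\rho)}$.

**An epoch.** Given a center $X_0$, run the learner on $\mathcal K=\{\|X-X_0\|\le r/2\}$ with $R=r$ and $\delta=Lr/(nT)$. With $\tau=1/T$, use

$$P_t=\nabla F(X_{t-1}),\qquad X_t=\frac{X_{t-1}+\tau Z_t}{1+\tau},\qquad G_t=\nabla F(X_t).$$

The steps $V_t=X_t-X_{t-1}$ have norm at most $\tau r$, so we may take $\Omega=Lr$. Let $T$ be the least integer with $T\ge\Lambda\sqrt{L/(\rho r)}$.

Put $N_t=V_t-2\tau rU_t$. The test directions are

$$\pm(X_t-X_0)\quad\text{and}\quad\pm\frac{N_t}{3\tau},\qquad 1\le t\le T.$$

All have norm at most $r$. For each test direction $Q$, compute $\langle\nabla F(X_0+Q/2),Q\rangle$. By the midpoint rule, this is within $\rho r^3/24$ of $F(X_0+Q)-F(X_0)$.

If some computed value is at most $-2\rho r^3$, start a new epoch at the corresponding point $X_0+Q$. Otherwise stop and output $\bar X=\tau\sum_tX_t$.

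Every new epoch lowers $F$ by at least $\rho r^3$. The total number of gradients is thus $O\big(T(1+\Delta/(\rho r^3))\big)$, which is the stated bound. It remains to show that the output is stationary.

**The last epoch.** Let $H=H(X_0)$. Every test direction satisfies

$$F(X_0+Q)-F(X_0)\ge-3\rho r^3,\qquad H[Q,Q]\ge-7\rho r^3.\tag{11}$$

The second inequality follows by adding the Taylor expansions for $Q$ and $-Q$.

On $\mathcal K$, the Hessian differs from $H$ by at most $\rho r$ as a bilinear form. Expanding $H[N_t,N_t]$ therefore gives

$$2\tau r\langle\xi_t,U_t\rangle-D(X_{t-1},X_t)\le-\tfrac12H[N_t,N_t]+2\tau^2r^2H[U_t,U_t]+3\rho\tau^2r^3.\tag{12}$$

By (11), $-\frac12\sum_tH[N_t,N_t]\le32\rho r^3$. By (5),

$$\sum_tH[U_t,U_t]=\mathbb E_s\,H\Big[\sum_ts_tU_t,\sum_ts_tU_t\Big]\le L\Lambda^2.$$

Identity (8) holds without convexity, with $Y_t=X_{t-1}$. Combining it with (4), (11) and (12), we find that for every $W\in\mathcal K$,

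$$\tau\sum_t\langle G_t,X_t-W\rangle\le F(X_0)-F(X_T)+\frac{3\Lambda^2Lr^2}{T^2}+35\rho r^3\le41\rho r^3.$$

Also, by (11),

$$\langle G_t,X_t-X_0\rangle=F(X_t)-F(X_0)+D(X_0,X_t)\ge-7\rho r^3.$$

Thus $\bar G=\tau\sum_tG_t$ satisfies $\langle\bar G,X_0-W\rangle\le48\rho r^3$ for all $W\in\mathcal K$. Maximizing over $W$ gives $\|\bar G\|_*\le96\rho r^2$.

Finally, on $\mathcal K$ the gradient is within $\rho r^2/8$, in trace norm, of its linearization at $X_0$. Hence $\|\nabla F(\bar X)-\bar G\|_*\le\rho r^2/4$, and

$$\|\nabla F(\bar X)\|_*\le100\rho r^2=\varepsilon.\qquad\square$$
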